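# The Stability Radius of Gated Graph Neural Networks under Symmetric Normalization: Hubs, Geometry and Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether symmetric degree normalization makes the incremental input-to-state stability (δISS) of a Gated Graph Neural Network (GGNN) independent of the team on which it runs. We study the *stability radius*, the largest bound on the summed filter weights that guarantees δISS for all widths and biases. On every fixed graph it has order $r^{-1/2}$, where $r$ is the largest absolute row sum of the powers of the support used by the filters. The existing condition certifies order $r^{-1}$. Normalization does not keep $r$ bounded, and almost every GGNN with at least four inputs is multistable on all large stars, provided its state bias is small enough. Geometry does keep $r$ bounded. For filters of length $K$ in the normalized adjacency matrix, and proximity graphs in $\mathbb R^n$ of arbitrary size and density, the radius has order $K^{-n/16}$ under instantaneous communication. With a unit delay per hop and unrestricted motion it is asymptotic to $\sqrt2\,\kappa_n^{-K/4}$, where $\kappa_n$ is the strict kissing number (5 in the plane, 12 in space). For $n\ge2$, delay and arbitrarily small motions already make it exponentially small.

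**Index Terms:** distributed control, graph neural network, incremental stability, proximity graph, communication delay.

## I. INTRODUCTION

A distributed controller is often trained on a few robots and deployed on many. Graph neural networks suit this use, because the same weights run on every communication graph. Their gated recurrent versions add memory [3], and unit-delayed filters account for the time that a message needs to travel one hop [4]. A stability certificate for such a controller should remain valid when the team grows and moves.

Weight conditions for δISS are available for gated recurrent units [5]. For graph networks without gates, contraction can be certified from the weights and the spectrum of the graph [6]. Marino, Pacchierotti and Robuffo Giordano [1] gave a sufficient condition for GGNNs. It is quadratic in the $\infty$-norm of the support matrices, which is assumed to be bounded. They remark that the normalized Laplacian meets this assumption on every topology [1, Remark 3], [2, Remark 1], and they use the same condition for delayed communication.

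The normalization is not specified there. The remark is correct for the random-walk normalization. For the usual symmetric one, the spectral norm is bounded but the $\infty$-norm is not. This norm also appears in generalization bounds, where it is estimated by the square root of the ratio of the extreme degrees [7]. Polynomial estimates for matrix powers are known under growth assumptions on the number of vertices in a ball [8]. Neither estimate is uniform over teams of arbitrary density.

This raises a question. *Is the dependence on the $\infty$-norm an artifact of the proof, or can a normalized GGNN lose stability because of the team on which it runs?*

We show that it can, and we determine by how much. The table gives the stability radius for filters of length $K\ge1$ in the normalized adjacency matrix. The radius is a worst case over widths and biases. The last two rows allow any number and density of agents, and the last allows any speed. Most of the results have versions for the normalized Laplacian, stated below.

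| Teams | Instantaneous filters | Unit-delayed filters |
|---|---|---|
| $N$ agents, arbitrary graphs | $\sim\sqrt2\,N^{-1/4}$ | $\sim\sqrt2\,N^{-1/4}$ |
| Fixed proximity graphs in $\mathbb R^n$ | $\Theta(K^{-n/16})$ | $\Theta(K^{-n/16})$ |
| Moving proximity graphs in $\mathbb R^n$ | $\Theta(K^{-n/16})$ | $\sim\sqrt2\,\kappa_n^{-K/4}$ |

The exponential loss requires delay, motion and state-dependent gates together. To our knowledge, these are the first matching necessary and sufficient bounds for this graph dependence. The polynomial entries rest on an estimate that may be useful elsewhere: over proximity graphs in $\mathbb R^n$, the largest $\infty$-norm of the $k$-th power of the normalized adjacency matrix has order $k^{n/8}$.

Section II introduces the model. Section III treats general graphs, Section IV proximity graphs, and Section V communication delay. Section VI gives two examples and Section VII concludes. The longer proofs are in the Appendix.

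## II. PRELIMINARIES

Graphs are finite, simple, undirected and unweighted. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. The normalized adjacency matrix $W$ has entries $W_{ij}=(d_id_j)^{-1/2}$ for $j\in\mathcal N_i$, and zeros elsewhere. The normalized Laplacian is $L=I-W$. The support matrix is
$$S=W\qquad\text{or}\qquad S=L/2,$$
so that $\|S\|_2\le1$. Using $L$ in place of $L/2$ only rescales the $k$-th filter tap by $2^k$. Statements that do not name the support hold for both.

### A. Graph Filters

A graph sequence on a fixed set of $N$ agents gives supports $S(t)$, $t\in\mathbb Z$. A signal $x(t)$ has one row per agent and one column per feature. A filter of length $K\ge1$ is
$$H(x)(t)=\sum_{k=0}^K P_k(t)\,x(t-\tau_k)\,H_k,\qquad P_0(t)=I .$$
For *instantaneous* filters, $P_k(t)=S(t)^k$ and $\tau_k=0$. For *unit-delayed* filters, $P_k(t)=S(t)S(t-1)\cdots S(t-k+1)$ and $\tau_k=k$. We use the norms
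$$|x|_p=\max_f\|x_{\cdot f}\|_p,\qquad \|H\|=\max_f\sum_{k,g}|(H_k)_{gf}| .$$
For $p\in\{2,\infty\}$, the triangle inequality gives
$$|H(x)(t)|_p\le\|H\|\,\max_k\|P_k(t)\|_p\,\max_k|x(t-\tau_k)|_p .\tag{1}$$

### B. Gated Graph Neural Network

The model of [1] has state $x\in\mathbb R^{N\times F}$, input $u\in\mathbb R^{N\times G}$ and dynamics
$$\begin{cases}
\hat q=\sigma\big(\hat A(x)+\hat B(u)+\hat b\big),\\
\tilde q=\sigma\big(\tilde A(x)+\tilde B(u)+\tilde b\big),\\
x^+=\tanh\big(\hat q\circ A(x)+\tilde q\circ B(u)+b\big).
\end{cases}\tag{2}$$
Here $\sigma$ is the logistic function and $\circ$ is the entrywise product. The six filters are all instantaneous or all unit-delayed. All agents share the biases.

**Assumption 1.** Inputs and initial states have entries in $[-1,1]$.

This assumption is in force throughout. States then remain in $[-1,1]^{N\times F}$.

### C. Incremental Stability and the Stability Radius

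Let $\Delta x$ and $\Delta u$ be the differences between two trajectories on the same graph sequence. Write $e_p=\max_{-\tau_K\le s\le0}|\Delta x(s)|_p$ and $w_p=\sup_s|\Delta u(s)|_p$.

**Definition 1.** System (2) is *δISS along a graph sequence* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that all pairs of trajectories satisfy
$$|\Delta x(t)|_\infty\le\beta(e_\infty,t)+\gamma(w_\infty),\qquad t\ge0.$$
The functions $\beta$ and $\gamma$ may depend on the sequence.

**Definition 2.** Fix $K$, the support and the filter type. The *stability radius* $\varepsilon^*$ of a family of graph sequences is the supremum of the $\varepsilon$ with the following property. Every system (2) whose six filters have norm at most $\varepsilon$, with any $F$, $G$ and biases, is δISS along every sequence of the family.

## III. GGNN STABILITY ON GENERAL GRAPHS

Let $\varrho_{k,i}(t)=\sum_j|P_k(t)_{ij}|$. For a family of graph sequences, set
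$$\bar r=\sup\ \max_{k\le K,\;i}\ \sup_t\varrho_{k,i}(t),\qquad
\underline r=\sup\ \max_{k\le K,\;i}\ \inf_t\varrho_{k,i}(t),$$
where the outer suprema run over the family. Thus $\bar r$ is the largest row sum that can occur, and $\underline r$ is the largest that one agent can sustain. We have $1\le\underline r\le\bar r$. On a fixed graph both equal $r=\max_{k\le K}\|S^k\|_\infty$.

**Theorem 1.** Suppose that $\bar r<\infty$ and
$$\mathcal A\triangleq\|A\|+\frac{\bar r}{4}\big(\|\hat A\|\|A\|+\|\tilde A\|\|B\|\big)<1 .$$
Then (2) is δISS along every sequence of the family. With $\mathcal B\triangleq\|B\|+\frac{\bar r}4(\|\hat B\|\|A\|+\|\tilde B\|\|B\|)$,
$$|\Delta x(t)|_2\le\mathcal A^{t/(K+1)}e_2+\frac{\mathcal B}{1-\mathcal A}\,w_2 .\tag{3}$$

The proof is in Appendix A. It uses the decomposition of [1], but measures differences in the 2-norm and amplitudes in the $\infty$-norm. For comparison, the condition of [1], as restated in [2, Theorem 1], is
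$$\sigma_{\hat q}\,\bar s\,\|A\|_\infty+\frac{\bar s^2}{4}\big(\|\hat A\|_\infty\|A\|_\infty+\|\tilde A\|_\infty\|B\|_\infty\big)\le1 .\tag{4}$$
Here $\bar s$ bounds $\|[I,S,\dots,S^K]\|_\infty$, the gate bound $\sigma_{\hat q}$ lies in $[1/2,1)$, and the weight norms are those of the stacked taps. For fixed $K$ and widths, (4) certifies weights of order $1/r$. Theorem 1 removes one factor of $r$ from every term. The remaining factor is necessary.

**Theorem 2.** For every family of graph sequences,
$$\frac{2}{1+\sqrt{1+2\bar r}}\le\varepsilon^*\le\frac{2}{\sqrt{\underline r}} .$$
For $S=W$, the upper bound improves to $\sqrt{2/\underline r}$.

The proof is in Appendix B. Whenever $\underline r=\bar r=r$, the radius lies between $(\sqrt3-1)/\sqrt r$ and $2/\sqrt r$. For $S=W$ it is then asymptotic to $\sqrt{2/r}$ as $r\to\infty$.

With $N$ agents, $\bar r\le\sqrt N$ because $\|P_k\|_2\le1$. The star has $\|W\|_\infty=\sqrt{N-1}$ and $\|L\|_\infty=1+\sqrt{N-1}$. Hence the radius for all teams of $N$ agents has order $N^{-1/4}$, with asymptotic constant $\sqrt2$ for $S=W$.

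The upper bounds use specially chosen weights. The next result shows that failure on large teams is also typical.

**Theorem 3.** Fix $K\ge1$, $F\ge1$, $G\ge4$ and the gate biases. For Lebesgue-almost every choice of the six filters, there is $b_0>0$ with the following property. If $|b|_\infty\le b_0$, then on every sufficiently large fixed star, system (2) has two equilibria for the same constant input. The first feature of the hub at these equilibria tends to $+1$ and $-1$, respectively, as $N\to\infty$. In particular, the system is not δISS on these stars with either filter type.

The proof is in Appendix C. The filters may be arbitrarily small.

**Remark 1.** If the gates do not read the state, so that $\hat A=\tilde A=0$, then $\|A\|<1$ gives δISS along every sequence. The instability arises because a state-dependent gate multiplies a filter output, which can be large at a hub.

**Remark 2.** With random-walk normalization, the corresponding supports satisfy $\|S\|_\infty\le1$. The proof of Theorem 1, carried out entirely in the $\infty$-norm, then gives a radius of at least $\sqrt3-1$ for all teams.

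## IV. GGNN STABILITY ON PROXIMITY GRAPHS

Let $\kappa(\mathcal G)$ be the largest number of pairwise nonadjacent neighbors of a vertex of $\mathcal G$. Equivalently, it is the number of leaves of the largest induced star.

**Theorem 4.** Every graph satisfies $\|W\|_\infty\le\sqrt{\kappa(\mathcal G)}$, with equality for stars. If a class of graphs is closed under taking induced subgraphs, then the family of all sequences from the class has $\varepsilon^*>0$ if and only if $\kappa$ is bounded on the class.

*Proof.* The Caro–Wei inequality [9] states that a graph with degrees $d'_j$ has an independent set of size at least $\sum_j1/(1+d_j')$. Apply it to the subgraph induced on $\mathcal N_i$, where $1+d'_j\le d_j$. Together with Cauchy–Schwarz, it gives
$$\Big(\sum_jW_{ij}\Big)^2\le\sum_{j\in\mathcal N_i}\frac1{d_j}\le\kappa(\mathcal G).\tag{5}$$
Equality holds at the hub of a star. If $\kappa$ is bounded, then $\bar r<\infty$ by submultiplicativity. Otherwise the class contains arbitrarily large stars, and $\underline r=\infty$. Theorem 2 completes the proof. ∎

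A *proximity graph* in $\mathbb R^n$ joins agents whose distance is at most the communication range, which we take to be 1. No minimum separation is imposed. Let $\mathcal P_n$ be the family of all sequences of such graphs, with any number of agents.

The *strict kissing number* $\kappa_n$ is the largest number of unit vectors in $\mathbb R^n$ with pairwise angles greater than $60^\circ$. Two nonadjacent neighbors of an agent subtend such an angle, so $\kappa(\mathcal G)\le\kappa_n$. Conversely, the star with $\kappa_n$ leaves is a proximity graph. This observation is standard for unit disk graphs [10]. We have $\kappa_1=2$, $\kappa_2=5$ and $\kappa_3=12$, the last by the icosahedron and the thirteen-spheres theorem [11].

Thus $\mathcal P_n$ has a positive radius, although its degrees are unbounded. Theorem 4 gives $\|W^k\|_\infty\le\kappa_n^{k/2}$, but the true growth is polynomial.

**Theorem 5.** There are constants $c_n,C_n>0$ such that, for all $k\ge1$,
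$$c_n\,k^{n/8}\le\sup_{\mathcal G}\|W^k\|_\infty\le C_n\,k^{n/8},$$
where $\mathcal G$ ranges over the proximity graphs in $\mathbb R^n$. Consequently, for $S=W$ and instantaneous filters, $\mathcal P_n$ has radius $\Theta(K^{-n/16})$. The same holds for the constant sequences in $\mathcal P_n$, with either filter type. For $S=L/2$, the lower bound on the radius holds in these cases too.

The proof is in Appendix D. Converting (3) to the $\infty$-norm loses a factor $\sqrt N$. On fixed proximity graphs, Theorem 5 avoids this loss.

**Corollary 1.** Consider a fixed proximity graph in $\mathbb R^n$ and instantaneous filters with $\mathcal A<1$. Then, with $C$ depending only on $n$,
$$|\Delta x(t)|_\infty\le C(1+Kt)^{n/8}\mathcal A^t\,e_\infty+\frac{CK^{n/8}\,\mathcal B}{(1-\mathcal A)^{1+n/8}}\,w_\infty .$$

## V. GGNN STABILITY UNDER DELAY AND MOTION

When agents move, a unit-delayed filter multiplies the supports of different graphs. Theorem 5 no longer applies, and the submultiplicative bound becomes exact.

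**Theorem 6.** Let $\lambda=\sqrt{\kappa_n}$ for $S=W$, and $\lambda=(1+\sqrt{\kappa_n})/2$ for $S=L/2$. With unit-delayed filters, $\mathcal P_n$ has
$$\underline r=\bar r=\lambda^K,\qquad \varepsilon^*=\Theta(\lambda^{-K/2}).$$
For $S=W$, we have $\varepsilon^*\sim\sqrt2\,\kappa_n^{-K/4}$ as $K\to\infty$.

*Proof.* Theorem 4 gives $\|S(t)\|_\infty\le\lambda$, so $\bar r\le\lambda^K$.

For the converse, label the agents by the words in $\{0,\dots,\kappa_n\}^K$, with coordinates indexed modulo $K$. At time $t$, group the agents whose words agree outside coordinate $t$. Arrange each group as a star whose hub has a 0 in that coordinate, and place different groups far apart.

Let $S_\star$ be the support of one star. Then $S(t)=I\otimes\dots\otimes S_\star\otimes\dots\otimes I$, with $S_\star$ in position $t$. Hence $P_K(t)=S_\star^{\otimes K}$ for every $t$. The row of agent $(0,\dots,0)$ has absolute sum $\lambda^K$, so $\underline r\ge\lambda^K$. Theorem 2 gives the radius. ∎

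This construction rearranges the team at every step. Exponential loss also occurs without fast motion.

**Theorem 7.** Let $n\ge2$, $S=W$ and $\delta>0$. Consider the sequences in $\mathcal P_n$ in which each agent stays within distance $\delta$ of a fixed position. With unit-delayed filters, this family has
$$\varepsilon^*\le\sqrt2\;n^{-K/4}.$$

The proof is in Appendix E.

**Remark 3.** By Theorems 5 and 7, for $n\ge2$ and large $K$ there are GGNNs that are δISS on all moving teams without delay and on all fixed teams with delay, but lose δISS under delay and arbitrarily small motion. A certificate computed from the powers of the individual supports therefore need not carry over to the delayed network. The teams that exhibit the exponential loss are exponentially large in $K$, as they must be since $\bar r\le\sqrt N$.

## VI. VALIDATION EXAMPLES

Both examples are direct calculations.

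### A. A Hub with Many Followers

Take $F=G=K=1$, $\tilde A(x)=x$ and $B(u)=0.4\,Lu$. All other filters and both gate biases are zero. If one assumes $\|L\|_\infty\le2$, then $\bar s=3$ and the left side of (4) is $0.9$.

For $S=L/2$ we have $\|B\|=0.8$. On a star with $m$ leaves, Theorem 1 gives $\mathcal A=0.1(1+\sqrt m)$. The network is therefore δISS for every $b$ when $m<81$.

Now apply the input $1$ at the hub and $-1$ at the leaves, and take $b=-2\mathcal A$. The hub obeys
$$x^+=\tanh\big(2\mathcal A\tanh(x/2)\big).$$
This map has slope $\mathcal A$ at zero, so it has nonzero equilibria when $m>81$. Theorem 1 thus locates the threshold exactly for these filters. For $m=121$, the equilibria are $0$ and approximately $\pm0.61$.

On planar proximity graphs, the same filters have $\mathcal A\le0.1(1+\sqrt5)<0.33$, so they are δISS for every team size. With the correct planar constant $\bar s=2+\sqrt5$, the left side of (4) is about $1.79$, which is inconclusive.

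### B. Planar Robot Teams

The experiments of [1] use planar proximity graphs, the normalized Laplacian and $K=2$. For symmetric normalization and unit-delayed filters, Theorem 4 and the construction in Theorem 6 give
$$\sup\big\|[\,I,\ L(t),\ L(t)L(t-1)\,]\big\|_\infty=1+(1+\sqrt5)+(1+\sqrt5)^2=8+3\sqrt5\approx14.7 .$$
The value is attained by 36 agents. The boundedness assumption of [1] therefore holds in that setting, for a geometric reason. The constant is about twice the value 7 that $\|L\|_\infty\le2$ would give.

## VII. CONCLUSIONS

Under symmetric normalization, the stability radius of a GGNN on a fixed graph is of the order of the inverse square root of a row sum. Large induced stars drive it to zero, and Euclidean geometry excludes them. For adjacency filters on proximity graphs, the radius decreases polynomially with the filter length if either delay or motion is absent. It decreases exponentially when delay is combined with unrestricted motion, or with arbitrarily small motion in dimension at least two.

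We have not determined the exact exponential rate under small motions, or the order of the radius for instantaneous Laplacian filters on proximity graphs. Theorem 3 makes no claim about large state biases.

## APPENDIX

### A. Proof of Theorem 1

By (1) with $p=\infty$, the entries of $A(x)$ and $B(u)$ are bounded by $\bar r\|A\|$ and $\bar r\|B\|$. The gates lie in $[0,1]$, and $\tanh$ and $\sigma$ have Lipschitz constants $1$ and $1/4$. Therefore, entry by entry,
$$\begin{aligned}|\Delta x^+|\le{}&|A(\Delta x)|+|B(\Delta u)|+\tfrac{\bar r}4\|A\|\big(|\hat A(\Delta x)|+|\hat B(\Delta u)|\big)\\&+\tfrac{\bar r}4\|B\|\big(|\tilde A(\Delta x)|+|\tilde B(\Delta u)|\big).\end{aligned}\tag{6}$$
Applying (1) with $p=2$ and $\|P_k\|_2\le1$ yields
$$|\Delta x(t+1)|_2\le\mathcal A\max_k|\Delta x(t-\tau_k)|_2+\mathcal Bw_2 .$$
Since $\tau_k\le K$, induction gives (3). The inequalities $|x|_\infty\le|x|_2\le\sqrt N|x|_\infty$ then give δISS. ∎

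### B. Proof of Theorem 2

If all filters have norm at most $\varepsilon$, then $\mathcal A\le\varepsilon+\bar r\varepsilon^2/2$. This is less than 1 when $\varepsilon<2/(1+\sqrt{1+2\bar r})$, which proves the lower bound.

For the upper bounds, fix $0<\varrho<\underline r$. Choose a sequence, a tap $k$ and an agent $i$ such that $\varrho(t):=\varrho_{k,i}(t)\ge\varrho$ for all $t$. Parameters not listed below are zero. We use the identity $\sigma(s)=\frac12+\frac12\tanh(s/2)$.

*Either support.* Take $F=G=1$, $B_k=\tilde A_0=\varepsilon$ and $b=-\varepsilon\varrho/2$. The input
$$u_j(t-\tau_k)=\frac{\varrho}{\varrho(t)}\operatorname{sign}P_k(t)_{ij}$$
is admissible and gives $B(u)_i=\varepsilon\varrho$ at all times. Hence
$$x_i^+=\tanh\Big(\frac{\varepsilon\varrho}2\tanh\frac{\varepsilon x_i}2\Big).$$
If $\varepsilon^2\varrho>4$, this map has a fixed point in $(0,1)$ as well as the fixed point 0. Two trajectories with the same input then stay apart, which contradicts δISS.

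*The support $W$.* Take $F=2$, $G=1$ and $u\equiv c\in(0,1)$. Give the first feature the bias $\operatorname{artanh}c$ and the initial history $c$, so that it equals $c$ at all agents and times. For the second feature, set
$$(A_k)_{12}=\varepsilon,\quad(B_k)_{12}=-\varepsilon,\quad(\hat A_0)_{22}=\varepsilon,\quad(\tilde A_0)_{22}=-\varepsilon .$$
Since $P_k(t)$ is entrywise nonnegative, $\xi=x_{i2}$ obeys
$$\xi^+=\tanh\big(\varepsilon c\,\varrho(t)\tanh(\varepsilon\xi/2)\big).$$
Suppose $\varepsilon^2c\varrho>2$. With $\varrho$ in place of $\varrho(t)$, this map has a fixed point $\xi_*\in(0,1)$. By monotonicity, the trajectory from $\xi_*$ stays in $[\xi_*,1]$, while the trajectory from 0 stays at 0. So δISS fails.

Letting $c\uparrow1$ and $\varrho\uparrow\underline r$ gives both upper bounds. ∎

### C. Proof of Theorem 3

On a fixed graph, the two filter types have the same equilibria. Let $\eta=(N-1)^{-1/2}$, and write the features of an agent as a column vector.

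*Step 1: reduction.* Consider signals equal to $\xi$ at the hub and to $y$ at every leaf. On them, $W$ acts by $(\xi,y)\mapsto(y/\eta,\eta\xi)$, and $W^2=I$. Each filter therefore acts by
$$(\xi,y)\mapsto\big(H^e\xi+\eta^{-1}H^oy,\ \ H^ey+\eta H^o\xi\big).$$
For either support, the pair $(H^e,H^o)$ is a surjective linear function of the taps that does not depend on $N$. It suffices to prove the claim for almost all values of these pairs.

Apply the input 0 at the hub and $v$ at the leaves. With $w=\eta\xi$, the leaves are at equilibrium when
$$\begin{aligned}y=\tanh\big(&\sigma(\hat A^ey+\hat A^ow+\hat B^ev+\hat b)\circ(A^ey+A^ow)\\&+\sigma(\tilde A^ey+\tilde A^ow+\tilde B^ev+\tilde b)\circ B^ev+b\big).\end{aligned}$$
This holds at $(y,v,w,b)=0$. Put $\hat Q=\operatorname{diag}\sigma(\hat b)$, $\tilde Q=\operatorname{diag}\sigma(\tilde b)$ and $J=I-\hat QA^e$. For almost all filters, $J$ is invertible. The implicit function theorem then gives a smooth solution $y=Y(v,w,b)$ near zero, with $\partial_vY(0)=J^{-1}\tilde QB^e$.

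Evaluating $Y$ and its derivative at $(v,0,b)$, define
$$\hat p=\hat A^oY+\hat B^ov,\quad\tilde p=\tilde A^oY+\tilde B^ov,\quad a=A^oY,\quad c=B^ov,\quad\Gamma=\tilde A^e+\tilde A^o\partial_wY .$$

*Step 2: generic conditions.* Gradients are taken in $v$. For almost all filters, the following hold at $(v,b)=0$:

1. $\Gamma_{11}\ne0$.
2. The gradients of $\tilde p_1,\hat p_1,a_1,c_1$ are linearly independent.
3. For $f\ge2$, none of the gradients of $\hat p_f,\tilde p_f,a_f,c_f,a_f+c_f$ is a multiple of $\nabla\tilde p_1$.

Indeed, after clearing powers of $\det J$, each condition fails only on an algebraic set. These sets are proper. For $A^e=0$ and $A^o=I$, the Jacobians of $a,c,\hat p,\tilde p$ can be prescribed freely through $B^e,B^o,\hat B^o,\tilde B^o$, and $\Gamma_{11}$ through $\tilde A^e$. Since $G\ge4$, all three conditions can be met.

*Step 3: a balancing input.* We claim that for $b=0$ there is an arbitrarily small $v^*$ at which
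$$\tilde p_1=0,\quad\nabla\tilde p_1\ne0,\quad\hat p_1>0,\quad\Gamma_{11}c_1>0,\quad0<-a_1/c_1<1,\tag{7}$$
and all the functions listed in condition 3 are nonzero.

The functions $\hat p,\tilde p,a,c$ vanish at $v=0$. By conditions 1 and 2, the last three requirements in (7) hold for their directional derivatives on a nonempty open set of directions orthogonal to $\nabla\tilde p_1$. By condition 3, avoiding finitely many hyperplanes makes the other listed derivatives nonzero. A short smooth curve in $\{\tilde p_1=0\}$ tangent to such a direction provides $v^*$.

Since $\nabla\tilde p_1\neq0$ and the other requirements are open, such a point $v^*$ also exists for all sufficiently small $b$. Fix $b$ and $v^*$, and evaluate $\hat p,\tilde p,a,c,\Gamma$ there from now on.

*Step 4: the hub.* Take $v=v^*+\eta h$, with a fixed $h$ chosen below, and $y=Y(v,\eta\xi,b)$. For small $\eta$ this input is admissible. The hub update is a continuous map $\Psi_\eta(\xi)=\tanh z$ on $[-1,1]^F$. Uniformly in $\xi$,
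$$\begin{aligned}z&=\sigma(\hat g)\circ\big(a/\eta+O(1)\big)+\sigma(\tilde g)\circ\big(c/\eta+O(1)\big)+b,\\
\hat g&=\hat p/\eta+O(1),\\
\tilde g&=\tilde p/\eta+\Gamma\xi+(\partial_v\tilde p)h+\tilde b+O(\eta).\end{aligned}$$

For $f\ge2$, each gate tends to 0 or 1 exponentially fast in $1/\eta$. If both tend to 0, then $z_f\to b_f$. Otherwise $\eta z_f$ tends to one of the nonzero numbers $a_f$, $c_f$, $a_f+c_f$. In every case, $\Psi_\eta(\xi)_f$ converges uniformly to a constant $\xi_f^*$ that does not depend on $h$.

Let $\theta=\sigma^{-1}(-a_1/c_1)$, and choose $h$ so that
$$\nabla\tilde p_1\cdot h+\tilde b_1+\sum_{f\ge2}\Gamma_{1f}\xi_f^*=\theta .$$
By (7), uniformly in $\xi$,
$$\eta z_1\to c_1\Big[\sigma\Big(\theta+\Gamma_{11}\xi_1+\sum_{f\ge2}\Gamma_{1f}(\xi_f-\xi_f^*)\Big)-\sigma(\theta)\Big].$$
At $\xi^\pm=(\pm1,\xi_2^*,\dots,\xi_F^*)$ this limit has sign $\pm$, because $\Gamma_{11}c_1>0$.

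Hence $\Psi_\eta\to\xi^\pm$ uniformly on a small closed convex neighborhood of $\xi^\pm$ in the cube. For small $\eta$, each of these two disjoint neighborhoods is mapped into itself. Brouwer's theorem gives a fixed point in each, and these fixed points tend to $\xi^\pm$. Together with the corresponding leaf states, they are equilibria for the same input. ∎

### D. Proof of Theorem 5 and Corollary 1

Constants $c,C>0$ and those implicit in $\asymp$ depend only on $n$.

*Upper bound.* Fix a nonisolated agent $i$ and restrict to its connected component. Let $\mathbf e_i$ be its indicator vector, $y=W^k\mathbf e_i\ge0$ and $\omega_j=\sqrt{d_i/d_j}$. By symmetry, the $i$-th row sum of $W^k$ is $\sum_jy_j$.

Since $W$ fixes the vector $(\sqrt{d_j})_j$, we have $\sum_jy_j/\omega_j=1$. Write $y_j=(y_j/\omega_j)^{1/2}y_j^{1/2}\omega_j^{1/2}$. For any set $E$ of agents, Hölder's inequality with exponents $2,4,4$ gives
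$$\sum_{j\in E}y_j\le\Big(\sum_{j\in E}y_j^2\Big)^{1/4}\Big(\sum_{j\in E}\omega_j^2\Big)^{1/4}.\tag{8}$$
Let $E_0$ contain the agents at Euclidean distance less than $1+\sqrt k$ from $i$. For $m\ge1$, let $E_m$ contain those at distance in $[1+m\sqrt k,\,1+(m+1)\sqrt k)$.

Partition space into cubes of diameter 1. The agents in a cube form a clique, so over one cube $\sum1/d_j\le\sum2/(d_j+1)\le2$. Counting the cubes that meet $E_m$ gives
$$\sum_{j\in E_m}\omega_j^2\le C\,d_i\,(m+2)^nk^{n/2}.\tag{9}$$

For the other factor we use Carne's method [12]. Let $T_\ell$ be the Chebyshev polynomials, and let $Z$ be a sum of $k-1$ independent uniform signs. The identity $\cos^{k-1}\phi=\mathbb E\cos(Z\phi)$ gives
$$y=\mathbb E\big[T_{|Z|}(W)\,W\mathbf e_i\big].$$
We have $\|T_\ell(W)\|_2\le1$, and $\|W\mathbf e_i\|_2^2\le\kappa_n/d_i$ by (5). The vector $T_\ell(W)W\mathbf e_i$ is supported within distance $\ell+1$ of $i$, so it vanishes on $E_m$ when $\ell<m\sqrt k$. Hoeffding's inequality gives $\mathbb P(|Z|\ge m\sqrt k)\le2e^{-m^2/2}$. Therefore
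$$\sum_{j\in E_m}y_j^2\le4\kappa_ne^{-m^2}/d_i .\tag{10}$$
The degree $d_i$ cancels when (9) and (10) are inserted in (8). Summing over $m$,
$$\sum_jy_j\le Ck^{n/8}\sum_{m\ge0}(m+2)^{n/4}e^{-m^2/4}\le C_nk^{n/8}.$$

*Lower bound.* We place a dense core in the corner of a sparse grid. Let $R=4^\nu$ with $\nu\ge1$ an integer, and set $\varphi(s)=\max(2^{\nu-s},1)$. For each $z\in\{0,\dots,R-1\}^n$, put
$$M(z)=2\prod_{l=1}^n\varphi(z_l)$$
agents at the point $0.9z$. A small perturbation makes the positions distinct without changing the graph.

Two different sites communicate exactly when they are lattice neighbors. The agents at $z$ have a common degree $d(z)$, with $M(z)/2\le d(z)\le(1+4n)M(z)$.

Simple random walk on the agents projects to a Markov chain on the sites. Its transition probabilities are $Q(z,z')=M(z')/d(z)$ for lattice neighbors, and
$$Q(z,z)=\frac{M(z)-1}{d(z)}\ge\frac1{2+8n}.\tag{11}$$
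It is reversible, with stationary law $\pi(z)\propto M(z)d(z)$.

Let $\mu$ be the probability on $\{0,\dots,R-1\}$ proportional to $\varphi^2$. Since $R\le\sum_s\varphi(s)^2\le3R$, we have $\mu(0)\ge1/3$ and $\mu(s)\ge1/(3R)$ for all $s$. For lattice neighbors $z,z'$,
$$\pi(z)\asymp\pi(z)Q(z,z')\asymp\mu^{\otimes n}(z).\tag{12}$$
For any function $g$ on $\{0,\dots,R-1\}$, Cauchy–Schwarz gives
$$\operatorname{Var}_\mu g\le(\max g-\min g)^2\le3R^2\sum_{s=0}^{R-2}\mu(s)\big(g(s+1)-g(s)\big)^2 .$$
The variance under a product measure is at most the sum of the expected coordinatewise variances. Thus $\mu^{\otimes n}$ satisfies the corresponding Poincaré inequality on the grid, with the same constant. By (12), $Q$ has spectral gap at least $c/R^2$. By (11), its spectrum is bounded away from $-1$. The spectral bound for reversible chains [13, Ch. 12] now gives
$$\sum_z|Q^k(0,z)-\pi(z)|\le\pi(0)^{-1/2}(1-c/R^2)^k .$$

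Let $O=\{z:z_l\ge\nu\text{ for all }l\}$. By (12) and $R-\nu\ge R/2$, both $\pi(0)$ and $\pi(O)$ are bounded below by positive constants. Hence there is $C_0$ such that $Q^k(0,O)\ge c$ whenever $k\ge C_0R^2$. Also $d(0)\ge R^{n/2}$, while $d(z)\le2+8n$ on $O$. For an agent $i$ at the origin,
$$(W^k\mathbf 1)_i=\sum_zQ^k(0,z)\sqrt{d(0)/d(z)}\ge cR^{n/4}.$$
Taking the largest admissible $R$ with $C_0R^2\le k$ gives $\|W^k\|_\infty\ge ck^{n/8}$. For the finitely many remaining $k$, a single edge has $\|W^k\|_\infty=1$.

*The radius.* For $S=W$, the families in the statement have $\underline r=\bar r\asymp K^{n/8}$, and Theorem 2 applies. For $S=L/2$, we have $|S^k|\le((I+W)/2)^k$ entrywise. The right side is a convex combination of $I,W,\dots,W^k$, so $\bar r\le CK^{n/8}$.

*Corollary 1.* By (6) and the last observation, each column of $|\Delta x^+|$ is dominated by a nonnegative combination of vectors $W^j|\Delta x_{\cdot g}|$ and $W^j|\Delta u_{\cdot g}|$ with $j\le K$. The coefficients sum to at most $\mathcal A$ and $\mathcal B$, respectively.

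After $t$ iterations, the initial error appears with total weight at most $\mathcal A^t$ and powers $j\le Kt$. The input error at time $t-1-s$ appears with total weight at most $\mathcal A^s\mathcal B$ and powers $j\le K(s+1)$. The claim follows from the upper bound above and
$$\sum_{s\ge0}(s+1)^{n/8}\mathcal A^s\le C(1-\mathcal A)^{-1-n/8}.\qquad∎$$

### E. Proof of Theorem 7

For $0\le l\le K$, let $\Lambda_l=\{z\in\mathbb Z_{\ge0}^n:\sum_jz_j=l\}$ and $\Lambda_{-l}=-\Lambda_l$. Fix an integer $M\ge1$ and a small $h>0$ with $h\sqrt n<\delta$. For $z\in\Lambda_l$, give $M^{|l|}$ agents the nominal position $(1+h/2)z$. At time $t$, displace the agents of the even layers by $(-1)^th\mathbf 1$.

Lattice neighbors in layers $l$ and $l+1$ are then at squared distance $1-h+O(h^2)$ if $l\equiv t\pmod2$, and $1+3h+O(h^2)$ otherwise. All other distinct sites are at distance at least $\sqrt2-O(h)$. So, for small $h$, layers $l$ and $l+1$ are linked exactly when $l\equiv t\pmod 2$. Neither is then linked to any other layer. As before, coincident agents can be separated slightly.

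Suppose layers $l$ and $l+1$ are linked, with $0\le l<K$. An agent of layer $l$ has $nM^{l+1}$ neighbors in layer $l+1$, and its degree is at most $M^l(1+nM)$. Each of those neighbors has degree at most $M^l(M+n)$. The corresponding block of $W$ therefore has all row sums at least
$$\lambda_M=\frac{nM}{\sqrt{(1+nM)(M+n)}} .$$
The same holds for the block from layer $-l$ to layer $-l-1$.

If $t$ is even, layers $l$ and $l+1$ are linked at time $t-l$, for every $0\le l<K$. If $t$ is odd, layers $-l$ and $-l-1$ are linked at time $t-l$. All entries of the supports are nonnegative. Hence the row of the agent at the origin in $P_K(t)=W(t)\cdots W(t-K+1)$ has sum at least $\lambda_M^K$, for every $t$.

Since $\lambda_M\to\sqrt n$ as $M\to\infty$, we obtain $\underline r\ge n^{K/2}$. Theorem 2 completes the proof. ∎

## REFERENCES

[1] A. Marino, C. Pacchierotti and P. Robuffo Giordano, "Input state stability of gated graph neural networks," arXiv:2305.19235, 2023.

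[2] A. Marino, C. Pacchierotti and P. Robuffo Giordano, "Liquid-graph time-constant network for multi-agent systems control," arXiv:2404.13982, 2024.

[3] L. Ruiz, F. Gama and A. Ribeiro, "Gated graph recurrent neural networks," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[4] F. Gama, Q. Li, E. Tolstaya, A. Prorok and A. Ribeiro, "Synthesizing decentralized controllers with graph neural networks and imitation learning," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[5] F. Bonassi, M. Farina and R. Scattolini, "On the stability properties of gated recurrent units neural networks," *Syst. Control Lett.*, vol. 157, 2021.

[6] F. Gu, H. Chang, W. Zhu, S. Sojoudi and L. El Ghaoui, "Implicit graph neural networks," *NeurIPS*, 2020.

[7] H. Tang and Y. Liu, "Towards understanding the generalization of graph neural networks," *ICML*, 2023, arXiv:2305.08048.

[8] C. E. Shin and Q. Sun, "Polynomial control on stability, inversion and powers of matrices on simple graphs," arXiv:1705.07385, 2017.

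[9] Y. Caro, "New results on the independence number," Tech. Rep., Tel Aviv University, 1979; V. K. Wei, "A lower bound on the stability number of a simple graph," Bell Laboratories Tech. Memo., 1981.

[10] M. V. Marathe, H. Breu, H. B. Hunt III, S. S. Ravi and D. J. Rosenkrantz, "Simple heuristics for unit disk graphs," *Networks*, vol. 25, 1995.

[11] K. Schütte and B. L. van der Waerden, "Das Problem der dreizehn Kugeln," *Math. Ann.*, vol. 125, 1953.

[12] T. K. Carne, "A transmutation formula for Markov chains," *Bull. Sci. Math.*, vol. 109, 1985.

[13] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., AMS, 2017.
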